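# Non-stationary Online Convex Optimization with Unobservable Delays: From Tight Bounds to the Pareto Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal algorithms for online convex optimization (OCO) with delays are either told how large the delays are, or measure them from time stamps or from the number of outstanding gradients. This paper studies *delay-blind* players, who see only the sum of the gradients that arrive in each round. We first propose an algorithm called Blind-OGD. Given the horizon $T$ and a bound $P$ on the path-length of comparators, it attains $O(\sqrt{\bar dT(P+1)\log(\bar d+1)})$ dynamic regret simultaneously for every average delay $\bar d$ and every arrival order. Each lost gradient adds only a constant. A matching lower bound shows that the factor $\sqrt{\log \bar d}$ is the exact price of not observing the delays. We then prove that a delay-blind player cannot adapt to both the delay and the path-length: if it is optimal for all path-lengths without delay, it suffers linear static regret under a constant average delay. Finally, we show that one pairwise inequality characterizes, up to a factor $O(\sqrt{\log T})$, all the guarantees in terms of path-length and total delay that a delay-blind player can achieve.

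## 1 Introduction

Online convex optimization (OCO) is a repeated game between a player and an adversary (Zinkevich, 2003). In round $t\in[T]$, the player picks $x_t$ from a convex set $\mathcal K\subseteq\mathbb R^n$ and pays a convex loss $f_t(x_t)$. In a changing environment, its performance is measured by the dynamic regret

$$\mathrm{DR}(u_1,\dots,u_T)=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(u_t)$$

against comparators in $\mathcal K$ with path-length $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$. The case $P_T=0$ is the static regret. In delayed OCO, the gradient of round $t$ arrives at the end of round $t+d_t-1$. Let $\bar d=\sum_td_t/T$. Wan et al. (2023) prove that their algorithm Mild-OGD has $O(\sqrt{\bar dT(P_T+1)})$ dynamic regret when the gradients arrive in order. Qiu et al. (2026) obtain this rate, up to logarithmic factors, for any order.

These algorithms need neither $P_T$ nor $\bar d$ in advance, but they treat the two quantities differently. The path-length is never observed, and is handled by running many learning rates. The delay is *measured*, by reading time stamps or counting the missing gradients.

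Such a measurement is often unavailable. An advertiser may see only the aggregated response of each day, in which a user who has not yet responded looks the same as one who never will. Even exact counts can mislead, since $d$ lost gradients leave the same backlog as a delay of about $d$ in every round.

We therefore ask what a player can achieve from the stream of arriving gradients alone. The existing option is delayed online gradient descent (OGD) with a fixed learning rate (Quanrud and Khashabi, 2015). If it is tuned for the non-delayed case, its static regret bound is $O(\bar d\sqrt T)$, which is a factor $\sqrt{\bar d}$ above the optimum. This loss may look unavoidable, because one stream can be produced by very different delays. We answer the question with the following results.

- First, we propose Blind-OGD. Given a bound $P$ on the path-length, it has $O(\sqrt{\bar dT(P+1)\log(\bar d+1)})$ dynamic regret for all delay sequences at once. The price of blindness thus drops from $\sqrt{\bar d}$ to $\sqrt{\log\bar d}$. To our knowledge, this is new even for the static regret.
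- Second, we prove that the factor $\sqrt{\log\bar d}$ is necessary for every $P$, even for randomized players.
- Third, we determine which trade-offs between the two unknowns are possible. Let $S$ bound $1+P_T$, and let $D$ bound the total delay. Up to a factor $O(\sqrt{\log T})$, a guarantee $\Phi(S,D)$ is achievable if and only if
$$\Phi(S,D)+\Phi(S',D')\ge\min\{T,\sqrt{SD'}\}$$
for all $(S,D)$ and $(S',D')$. In particular, the guarantee of Mild-OGD provably requires information about the delays.

The idea behind Blind-OGD is to make the identification of delays unnecessary. Delays hurt only if the decisions move far while gradients are in transit, and this happens only if the stream contains trends. We follow these trends at all scales, and lower the learning rate once they have produced enough apparent profit. If the feedback is prompt, the profit is real and pays for the smaller learning rate. If the feedback is late, the smaller learning rate is the correct one. The same reaction is therefore right in both cases.

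Section 2 reviews earlier work. Section 3 states the algorithm and the results, Section 4 proves them, and Section 5 concludes.

## 2 Related Work

We review the work on delays and on dynamic regret, with attention to what each algorithm must observe.

### 2.1 Arbitrary Delays

Weinberger and Ordentlich (2002) show that a fixed, known delay $d$ leads to $\Theta(\sqrt{dT})$ static regret. Joulani et al. (2013) handle varying delays by sending each gradient back to the copy of a base algorithm that requested it, which requires time stamps. Quanrud and Khashabi (2015) descend along the sum of the arriving gradients and obtain $O(\sqrt{\bar dT})$. Their update needs no time stamps, but its tuning uses either the total delay or a running count of the outstanding gradients. For strongly convex losses, Wan et al. (2022) use the number of received gradients. Hsieh et al. (2022) point out that decentralized agents generally cannot estimate how much feedback is outstanding.

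A few very long delays can be neutralized by skipping them (Zimmert and Seldin, 2020; Ryabchenko et al., 2026). These schemes must know which rounds are still outstanding.

Feedback that is aggregated and anonymous has mainly been studied for multi-armed bandits (Pike-Burke et al., 2018). In the adversarial case, Cesa-Bianchi et al. (2022) obtain the optimal rate, up to a logarithmic factor, when a bound on the delay is known. Wang et al. (2021) obtain order $T^{2/3}$ when it is not.

### 2.2 Dynamic Regret

Zinkevich (2003) bounds the dynamic regret of OGD by $O(\sqrt T(P_T+1))$. Zhang et al. (2018) reach the optimal $O(\sqrt{T(P_T+1)})$ with Ader, which aggregates several learning rates. Wan et al. (2023) extend Ader to arbitrary delays and prove an $\Omega(\min\{T,\sqrt{dT(P_T+1)}\})$ lower bound, where $d$ is the maximum delay. Qiu et al. (2026) remove their in-order assumption by treating the number of outstanding gradients as a movement cost. Jacobsen et al. (2026) extend that approach to every interval. All of these delayed algorithms observe the backlog.

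### 2.3 Additional Discussions

It is standard to split the regret into the regret on the arriving stream and a drift term (Joulani et al., 2016; Wan et al., 2023; Qiu et al., 2026; Ryabchenko et al., 2026), and we do the same. The drift is usually bounded by the backlog times the one-step movement. This cannot give our result. On a given stream, a blind player moves in the same way for all delays, so such a bound grows linearly in the delay. We need to control the movement over all time scales at once. Esposito et al. (2026) also control distances between far-apart decisions, for learning in games, but they select these decisions by their time stamps.

Several components of our algorithm are known. The experts use the composite gradient step of Duchi and Singer (2009), and the weights follow a Prod-type rule (Cesa-Bianchi et al., 2007). Adding the iterates of two learners follows Cutkosky (2019). Constraints are handled by the surrogate gradient of Cutkosky and Orabona (2018), in the refined form of Cutkosky (2020). Following trends at many time scales appears in Kapralov and Panigrahy (2011), and our view of the trajectory is inspired by variation inequalities for martingales (Lépingle, 1976). Finally, Marinov and Zimmert (2021) prove a different limit on adapting to non-stationarity, caused by bandit feedback.

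## 3 Main Results

We first fix the model, then describe Blind-OGD, and finally give the lower bounds and the characterization.

### 3.1 Necessary Assumptions

All norms are Euclidean, and $T\ge4$. We use two standard assumptions.

**Assumption 1.** Each $f_t$ is convex, and the queried subgradient $g_t=\nabla f_t(x_t)$ satisfies $\|g_t\|\le G$.

**Assumption 2.** The set $\mathcal K$ is closed and convex, contains the origin, and lies in the ball of radius $R$ around the origin.

We rescale so that $G=R=1$. To return to general units, multiply every regret bound by $GR$ and replace $P_T$ by $P_T/R$. The dynamic regret is then always at most $2T$.

The delays $d_t\in\{1,2,\dots\}\cup\{\infty\}$ are arbitrary. Here $d_t=1$ means no delay, and $d_t=\infty$ means that the gradient is lost. Let $\mathcal F_t=\{k\in[T]\mid k+d_k-1=t\}$.

**Definition 1.** An algorithm is *delay-blind* if its only observation at the end of round $t$ is $h_t=\sum_{k\in\mathcal F_t}g_k$. It may know $\mathcal K,G,R,T$, and it may be randomized.

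A *budget* is a pair $(S,D)\in\mathcal P=[1,T]\times[T,\infty)$. For a given algorithm, let $\mathrm{Reg}(S,D)$ be the supremum of its expected dynamic regret over all losses, delays and comparators that are fixed in advance and satisfy $1+P_T\le S$ and $\sum_td_t\le D$. This function is nonnegative and nondecreasing in both arguments. By the lower bound of Wan et al. (2023), the benchmark for one known budget is $\min\{T,\sqrt{SD}\}$.

### 3.2 Delay-blind Online Gradient Descent (Blind-OGD)

The input of Blind-OGD lists the budgets on which it should perform well.

**Definition 2.** A *schedule* is a sequence of budgets $(S_j,D_j)_{j\ge1}$ such that both coordinates are nondecreasing and $S_{j+1}D_{j+1}=4S_jD_j$. We write

$$B_j=\sqrt{S_jD_j},\qquad\eta_j=\sqrt{S_j/D_j}\le1.$$

The algorithm cuts each $h_t$ into equal pieces of norm at most one, and processes one piece $v_\tau$ in each *step* $\tau$. The steps are grouped into epochs, and epoch $j$ uses the learning rate $\eta_j$. Like Mild-OGD, it has two levels. However, all its experts share one learning rate, and they are not weighted by their losses.

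#### 3.2.1 Blind-OGD: Expert-algorithm

Expert $i$ has a *radius* $r_i\le1$ and a *leak* $\theta_i\ge0$. In a step $\tau$ of epoch $j$, it receives a vector $\tilde v_\tau$ with $\|\tilde v_\tau\|\le1$ and computes

$$\hat z^i_\tau=z^i_\tau-\eta_j\tilde v_\tau,\qquad z^i_{\tau+1}=\operatorname*{argmin}_{\|z\|\le r_i}\ \tfrac12\|z-\hat z^i_\tau\|^2+\theta_i\|z\|.\tag{1}$$

In other words, $\hat z^i_\tau$ is shortened to length $\min\{r_i,(\|\hat z^i_\tau\|-\theta_i)_+\}$. We denote the removed vector by $e^i_\tau=\hat z^i_\tau-z^i_{\tau+1}$, and call

$$q^i_\tau=\|e^i_\tau\|\,\|z^i_{\tau+1}\|$$

the *profit* of the expert. The name reflects the negative term in the last inequality below.

**Lemma 1.** For every expert $i$ and every step $\tau$ of epoch $j$,

$$0\le q^i_\tau\le1,\qquad\theta_i\|z^i_{\tau+1}\|\le q^i_\tau,\qquad\|e^i_\tau\|\le\theta_i+q^i_\tau/r_i,$$

$$\langle\tilde v_\tau,z^i_\tau\rangle\le\frac{\|z^i_\tau\|^2-\|z^i_{\tau+1}\|^2-2q^i_\tau}{2\eta_j}+\frac{\eta_j}2.$$

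Let $N=\lceil\frac12\log_2T\rceil+12$. We use two families of experts:

- *radius experts*, with $(r_i,\theta_i)=(2^{-l},0)$ for $l=0,\dots,N$;
- *leak experts*, with $(r_i,\theta_i)=(1,2^l\eta_1)$ for $l=-N,\dots,N$.

We write $l_i$ for the exponent of expert $i$. The radius expert with radius one is plain OGD on the unit ball, and we call it expert $0$.

#### 3.2.2 Blind-OGD: Meta-algorithm

The initial weights $w^i_1$ are proportional to $2^{-|l_i|}$ and sum to one. They are updated according to the profits:

$$\gamma_\tau=\sum_iw^i_\tau q^i_\tau,\qquad w^i_{\tau+1}=w^i_\tau\,\frac{1+q^i_\tau}{1+\gamma_\tau}.\tag{2}$$

The meta-algorithm adds the weighted average of all experts to expert $0$, and projects the result:

$$p_\tau=z^0_\tau+\sum_iw^i_\tau z^i_\tau,\qquad y_\tau=\operatorname*{argmin}_{y\in\mathcal K}\|y-p_\tau\|.\tag{3}$$

Let $\nu_\tau=(p_\tau-y_\tau)/\|p_\tau-y_\tau\|$, with $\nu_\tau=0$ if $p_\tau=y_\tau$. The experts receive

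$$\tilde v_\tau=v_\tau+\big(-\langle v_\tau,\nu_\tau\rangle\big)_+\,\nu_\tau.\tag{4}$$

This vector is either $v_\tau$ or an orthogonal projection of $v_\tau$, so its norm is at most one. Epoch $j$ ends when the weighted profit collected in it reaches $AS_j$, where $A=2^{20}$. The experts and their weights are never reset.

> **Algorithm 1: Blind-OGD**
>
> **Input:** a schedule $(S_j,D_j)_{j\ge1}$.
>
> **Initialization:** $z^i_1=0$ and $w^i_1\propto2^{-|l_i|}$ for all $i$; $p_1=y_1=0$; $\tau=j=1$; $\Gamma=0$.
>
> **For** $t=1,\dots,T$: play $x_t=y_\tau$, receive $h_t$, set $s_t=\max\{1,\lceil\|h_t\|\rceil\}$, and repeat the following $s_t$ times.
> 1. Set $v_\tau=h_t/s_t$ and compute $\tilde v_\tau$ by (4).
> 2. Update the experts by (1) and the weights by (2).
> 3. Compute $p_{\tau+1}$ and $y_{\tau+1}$ by (3).
> 4. Set $\Gamma=\Gamma+\gamma_\tau$. If $\Gamma\ge AS_j$, set $j=j+1$ and $\Gamma=0$.
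> 5. Set $\tau=\tau+1$.

Since $s_t\le1+|\mathcal F_t|$, the total number of steps $M$ is at most $2T$. Each step costs one projection onto $\mathcal K$ and $O(n\log T)$ further operations.

For a sequence $c$ and an index set $I$, we write $c(I)$ for the sum of $c$ over $I$. The next lemma is the key property of the algorithm. It shows that small profits force the trajectory to be regular on every interval.

**Lemma 2.** Fix a leak expert $*$ with leak $\theta$, and define

$$\mu_\tau=q^*_\tau+q^0_\tau+\gamma_\tau,\qquad\beta_\tau=2\|z^*_\tau\|+\sum_{i:\,\theta_i>\theta}w^i_\tau\|z^i_\tau\|.$$

Then $\beta([M])\le2\mu([M])/\theta$. Moreover, for all steps $a\le b$ and $I=\{a,\dots,b-1\}$,

$$\|y_b-y_a\|\le\beta_a+\beta_b+\min\{2,4\theta|I|\}+5\sqrt{\mu(I)}.$$

If the total profit is $\mu$, Lemma 2 will bound the cost of a total delay $D$ by $O(\mu/\theta+\theta D+\sqrt{\mu D})$. The leak $\theta$ is chosen only in the analysis, so this cost becomes $O(\sqrt{\mu D})$ without the algorithm knowing $D$. This leads to our main guarantee.

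**Theorem 1.** Let $C=2^{18}$, and run Algorithm 1 with any schedule under Assumptions 1 and 2. Let $\kappa\ge1$ be any integer, and let $\mathcal Q\subseteq[T]$ be any set with $\sum_{t\notin\mathcal Q}d_t\le D_\kappa$. Then every comparator sequence with $1+P_T\le S_\kappa$ satisfies

$$\mathrm{DR}(u_1,\dots,u_T)\le C\sqrt{\kappa S_\kappa D_\kappa}+12|\mathcal Q|.$$

The bound is deterministic, so it also holds when the losses and delays are chosen adaptively. We have not optimized the constants. Keeping $S_j$ fixed gives adaptivity to all delays.

**Corollary 1.** Fix $S\in[1,T]$ and $D_1\ge T$, and use the schedule $(S,4^{j-1}D_1)$. For $\mathcal Q\subseteq[T]$, let $D_{\mathcal Q}=\max\{D_1,\sum_{t\notin\mathcal Q}d_t\}$. For all delays and all comparators with $1+P_T\le S$,

$$\mathrm{DR}(u_1,\dots,u_T)=O\Big(\min_{\mathcal Q\subseteq[T]}\Big\{|\mathcal Q|+\sqrt{SD_{\mathcal Q}\log(2D_{\mathcal Q}/D_1)}\Big\}\Big).$$

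In particular, $D_1=T$ gives $O(\sqrt{\bar dTS\log(\bar d+1)})$ for every $\bar d$.

**Remark 1.** Corollary 1 is useful even when arrivals can be counted. Suppose the first $d$ gradients are lost and all others are prompt. Tuning by the backlog gives a static regret bound of order $\sqrt{dT}$, whereas Blind-OGD gives $O(d+\sqrt T)$ without knowing which gradients were lost.

### 3.3 The Price of Unobservable Delays

In all lower bounds, $\mathcal K$ is the unit ball in any dimension $n\ge1$. The first one shows that the logarithm in Corollary 1 cannot be removed.

**Theorem 2.** Let $d\ge5$, $J\ge1$ and $Z\ge1$ be integers with $JZd\le T$. Suppose a delay-blind algorithm has expected dynamic regret at most $2^{-J}\sqrt{dTZ}/30$ whenever there is no delay and $P_T\le2(Z-1)$. Then there are linear losses and delays $d_t\le d$ on which its expected static regret is at least

$$\sqrt{JdTZ}/120.$$

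If the non-delayed regret is $O(\sqrt{SD_1})$, we can take $Z$ of order $S$ and $J=\frac12\log_2(dT/D_1)-O(1)$, as long as $J\ge1$ and $JZd\le T$. Theorem 2 then matches Corollary 1 for every choice of $D_1$. In particular, we obtain the exact price of blindness.

**Corollary 2.** Let $S\ge1$, and let $d\ge2$ be an integer with $Sd\log_2d\le T$. Consider the factors $\rho$ for which some delay-blind algorithm satisfies $\mathrm{Reg}(S,\bar dT)\le\rho\sqrt{\bar dTS}$ for all $\bar d\in[1,d]$. Their infimum is $\Theta(\sqrt{\log d})$, with universal constants.

### 3.4 The Pareto Frontier

Ader adapts to the path-length when there is no delay, and Corollary 1 adapts to the delay when the path-length is bounded. These two abilities cannot be combined.

**Theorem 3.** For every delay-blind algorithm and every $(S,D)\in\mathcal P$,

$$\mathrm{Reg}(S,T)+\mathrm{Reg}(1,D)\ge\tfrac18\min\{T,\sqrt{SD}\}.$$

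**Remark 2.** The instances in Theorems 2 and 3 deliver at most one nonzero gradient per round. Both theorems therefore remain true if the player sees every nonzero gradient separately.

Up to a factor $O(\sqrt{\log T})$, Theorem 3 is the only obstruction. For any set $\Lambda\subseteq\mathcal P$, call a function $\Phi:\Lambda\to[0,\infty)$ *admissible* if

$$\Phi(S,D)+\Phi(S',D')\ge\min\{T,\sqrt{SD'}\}$$

for all $(S,D),(S',D')\in\Lambda$, not necessarily distinct.

**Theorem 4.** Let $\Lambda\subseteq\mathcal P$ and $\Phi:\Lambda\to[0,\infty)$.

1. If a delay-blind algorithm on the unit ball has $\mathrm{Reg}\le\Phi$ on $\Lambda$, then $8\Phi$ is admissible.
2. If $\Phi$ is admissible, there is a schedule for which Algorithm 1 has $\mathrm{Reg}\le4C\sqrt{\log_2T}\,\Phi$ on $\Lambda$, for every $\mathcal K$ satisfying Assumption 2.

**Corollary 3.** The following statements hold for delay-blind algorithms.

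1. If any two budgets in $\Lambda$ are comparable in the coordinatewise order, then one algorithm has $\mathrm{Reg}(S,D)=O(\sqrt{SD\log T})$ on all of $\Lambda$.
2. The best factor $\rho$ for which $\mathrm{Reg}(S,D)\le\rho\sqrt{SD}$ is achievable on all of $\mathcal P$ lies between $T^{1/4}/16$ and $O(T^{1/4}\sqrt{\log T})$.
3. Let $c\ge1$ and $T\ge256c^2$. If $\mathrm{Reg}(S,T)\le c\sqrt{ST}$ for all $S\in[1,T]$, then $\mathrm{Reg}(1,256c^2T)\ge T/16$.

By the last statement, every delay-blind algorithm with the guarantee of Ader has linear static regret under some constant average delay.

## 4 Theoretical Analysis

We prove the upper bound and its lemmas first, followed by the lower bounds and the characterization.

### 4.1 Proof of Theorem 1

We may assume $B_\kappa\le T$, since the regret is at most $2T$. We may also replace each $d_k$ by $\min\{d_k,T-k+1\}$. This changes only $h_T$, which affects no decision, and it ensures that every gradient arrives by round $T$.

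We use the following notation.

- $\mathcal G=[T]\setminus\mathcal Q$ and $I_k=\{k,\dots,k+d_k-1\}$.
- $\mathcal T_t$ is the set of steps of round $t$, and $\tau_t$ is the first of them. Thus $x_t=y_{\tau_t}$.
- $\tilde u_\tau=u_t$ for $\tau\in\mathcal T_t$.
- $\mathcal E_j$ is the set of steps of epoch $j$, $J$ is the epoch of step $M$, and $L=\max\{J,\kappa\}$.
- $P^{(j)}$ is the path-length of $(\tilde u_\tau)_{\tau\in\mathcal E_j}$. Thus $\sum_jP^{(j)}\le P_T$.

Since $\gamma_\tau\le1$, the stopping rule gives

$$\gamma(\mathcal E_j)\le(A+1)S_j\ \text{ for }j\le J,\qquad\gamma(\mathcal E_j)\ge AS_j\ \text{ for }j<J.\tag{5}$$

By convexity and $\sum_{\tau\in\mathcal T_t}v_\tau=\sum_{k\in\mathcal F_t}g_k$, the dynamic regret is at most $X_1+X_2+X_3$, where

$$X_1=\sum_{\tau=1}^M\langle v_\tau,y_\tau-\tilde u_\tau\rangle,\qquad X_2=\sum_{k=1}^T\langle g_k,x_k\rangle-\sum_{\tau=1}^M\langle v_\tau,y_\tau\rangle,\qquad X_3=\sum_{k=1}^T\langle g_k,u_{k+d_k-1}-u_k\rangle.$$

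These are the regret on the arriving stream, the drift of the decisions, and the drift of the comparators. We bound them with four lemmas.

**Lemma 3.** For every step $\tau$ and every expert $i$, we have $w^i_{\tau+1}\le2w^i_\tau$ and

$$q^i([\tau])\le\tfrac32\gamma([\tau])+|l_i|+3.$$

Moreover, $\sum_i(w^i_{\tau+1}-w^i_\tau)_+=\sum_i(w^i_\tau-w^i_{\tau+1})_+\le\gamma_\tau$.

**Lemma 4.** For every comparator sequence, every $j\le J$ and every radius expert $i$,

$$\sum_{\tau\in\mathcal E_j}\langle v_\tau,y_\tau-\tilde u_\tau\rangle\le5B_j+\frac1{\eta_j}\Big(r_iP^{(j)}+\frac{q^i(\mathcal E_j)}{r_i}-q^0(\mathcal E_j)-\frac{\gamma(\mathcal E_j)}2\Big).$$

**Lemma 5.** At most $2D_\kappa$ ordered pairs $(k,k')\in\mathcal G^2$ satisfy $I_k\cap I_{k'}\ne\emptyset$. Moreover, for all $c_1,\dots,c_T\ge0$,

$$\sum_{k\in\mathcal G}\sqrt{c(I_k)}\le\sqrt{2D_\kappa\,c([T])}.$$

**Lemma 6.** Fix a leak expert with leak $\theta$, define $\mu$ as in Lemma 2, and let $\bar\mu\ge\mu([M])$. Then

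$$X_2\le\frac{8\bar\mu}\theta+42\theta D_\kappa+22\sqrt{\bar\mu D_\kappa}+10|\mathcal Q|.$$

**The number of epochs.** For $j<J$, apply Lemma 4 with $i=0$ and the zero comparator. Together with (5) and $S_j/\eta_j=B_j$, it gives $-2T\le5B_j-AB_j/2$, and hence $B_j\le T$. Since $B_j\ge2^{j-1}\sqrt T$ and $B_\kappa\le T$, we conclude that

$$L\le2+\tfrac12\log_2T\le N-10.\tag{6}$$

**Bounding $X_1$.** First consider an epoch $j\ge\kappa$. Here $P^{(j)}\le S_j$, so Lemma 4 with $i=0$ bounds its contribution by $6B_j-\gamma(\mathcal E_j)/(2\eta_j)$. If $L>\kappa$, then epoch $L-1$ is complete, and its negative term is at most $-AB_{L-1}/2=-AB_L/4$.

Next consider an epoch $j<\kappa$, and let $\lambda=\sqrt{A\kappa}/\eta_\kappa$. If $\lambda\eta_j\ge1$, Lemma 4 with $i=0$ bounds its contribution by $5B_j+\lambda P^{(j)}$.

If $\lambda\eta_j<1$, choose $r_i=2^{-l_i}\in(\lambda\eta_j/2,\lambda\eta_j]$. We have $\eta_j/\eta_\kappa\ge\sqrt{S_j/S_\kappa}\ge2^{1-\kappa}$, so $0\le l_i<\kappa\le N$ and this radius expert exists. Also $l_i+3\le2\kappa$, because $\kappa\ge2$. By Lemmas 3 and 4 and by (5), in both cases the contribution of epoch $j$ is at most

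$$5B_j+\lambda P^{(j)}+\frac{2D_j}{\lambda S_j}\Big(\tfrac32(A+1)\sum_{m\le j}S_m+2\kappa\Big).\tag{7}$$

To sum these bounds, we claim that for each $m\le\kappa$,

$$\sum_{j=m}^\kappa\frac{S_mD_j}{S_j}\le\frac83D_\kappa.\tag{8}$$

Indeed, $a_j=D_j/D_\kappa$ and $b_j=S_m/S_j$ are at most one, so $a_jb_j\le\min\{a_j/b_j,\,b_j/a_j\}$. The ratio $a_j/b_j$ is multiplied by four when $j$ increases by one. The sum of these minima is therefore at most $\frac43+\frac43$, which proves (8).

By (8) and $S_1\ge1$, the last terms in (7) sum to at most

$$\frac2\lambda\Big(4(A+1)+\frac{16}3\Big)\kappa D_\kappa\le\frac{10A\kappa D_\kappa}\lambda=10\sqrt{A\kappa}\,B_\kappa.$$

In addition, $\lambda P_T\le\sqrt{A\kappa}B_\kappa$ and $\sum_{j\le L}B_j\le2B_L$. Writing $\mathbb I$ for the indicator function, we obtain

$$X_1\le11\sqrt{A\kappa}\,B_\kappa+12B_L-\mathbb I(L>\kappa)\frac A4B_L.\tag{9}$$

**Bounding $X_2$.** Let $\Sigma=\sum_{j\le L}S_j$ and $\bar\mu=5A\Sigma$. Choose an integer $l$ such that

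$$\theta=2^l\eta_1=\xi\sqrt{\bar\mu/D_\kappa}\quad\text{for some }\xi\in[\tfrac13,\tfrac23].$$

Then $4^l=5A\xi^2(\Sigma/S_1)(D_1/D_\kappa)$. Since $1\le\Sigma/S_1\le4^L/3$ and $4^{1-\kappa}\le D_1/D_\kappa\le1$, we get $|l|\le L+10$. By (6), a leak expert with this leak exists. For this expert, Lemma 3, (5) and $\Sigma\ge L$ give

$$\mu([M])\le4\gamma([M])+L+16\le4(A+1)\Sigma+L+16\le\bar\mu.$$

On $[\frac13,\frac23]$ we have $8/\xi+42\xi\le40$. Lemma 6 thus yields

$$X_2\le62\sqrt{\bar\mu D_\kappa}+10|\mathcal Q|\le139\sqrt{A\Sigma D_\kappa}+10|\mathcal Q|.$$

By monotonicity of the schedule, $\Sigma D_\kappa\le\kappa B_\kappa^2+\sum_{\kappa<j\le L}B_j^2\le\kappa B_\kappa^2+\frac43\mathbb I(L>\kappa)B_L^2$. Therefore

$$X_2\le139\sqrt{A\kappa}\,B_\kappa+161\sqrt A\,\mathbb I(L>\kappa)B_L+10|\mathcal Q|.\tag{10}$$

**Bounding $X_3$.** Let $c_1=0$ and $c_t=\|u_t-u_{t-1}\|$ for $t\ge2$. Then $\|u_{k+d_k-1}-u_k\|\le\min\{2,c(I_k)\}\le\sqrt{2c(I_k)}$. By Lemma 5,

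$$X_3\le2\sqrt{D_\kappa P_T}+2|\mathcal Q|\le2B_\kappa+2|\mathcal Q|.\tag{11}$$

Finally, we add (9), (10) and (11). If $L>\kappa$, the coefficient of $B_L$ is $12+161\sqrt A-A/4$, which is negative because $\sqrt A=1024$. If $L=\kappa$, then $B_L=B_\kappa$. In both cases the dynamic regret is at most

$$150\sqrt{A\kappa}\,B_\kappa+14B_\kappa+12|\mathcal Q|\le2^{18}\sqrt\kappa\,B_\kappa+12|\mathcal Q|.\qquad\blacksquare$$

### 4.2 Proof of Lemmas 1 and 3

For Lemma 1, we omit the index $i$. The vectors $e_\tau$ and $z_{\tau+1}$ are nonnegative multiples of $\hat z_\tau$. Hence $\|e_\tau\|+\|z_{\tau+1}\|=\|\hat z_\tau\|\le2$, which gives $q_\tau\le1$.

If $z_{\tau+1}\ne0$, then $\|e_\tau\|\ge\theta$. This gives $\theta\|z_{\tau+1}\|\le q_\tau$. If $\|z_{\tau+1}\|<r$, then $\|e_\tau\|\le\theta$, and otherwise $\|e_\tau\|=q_\tau/r$. This gives the bound on $\|e_\tau\|$. The last claim follows by rearranging

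$$\|z_{\tau+1}\|^2+2q_\tau\le\|\hat z_\tau\|^2\le\|z_\tau\|^2-2\eta_j\langle\tilde v_\tau,z_\tau\rangle+\eta_j^2.$$

For Lemma 3, the update (2) keeps the sum of the weights equal to one and satisfies $w^i_{\tau+1}-w^i_\tau\le w^i_\tau q^i_\tau$. This proves the first and the last claim. Since $\sum_i2^{-|l_i|}\le5$, we have $w^i_1\ge2^{-|l_i|-3}$. From $w^i_{\tau+1}\le1$ we then get

$$\sum_{\sigma\le\tau}\log_2(1+q^i_\sigma)\le\sum_{\sigma\le\tau}\log_2(1+\gamma_\sigma)+|l_i|+3.$$

The remaining claim follows because $x\le\log_2(1+x)\le\frac32x$ on $[0,1]$. $\blacksquare$

### 4.3 Proof of Lemma 2

We have $\beta_1=0$. Lemmas 1 and 3 give

$$\beta_{\tau+1}\le\frac{2q^*_\tau}\theta+\sum_{i:\,\theta_i>\theta}\frac{2w^i_\tau q^i_\tau}{\theta_i}\le\frac{2\mu_\tau}\theta,$$

which proves the first claim.

For the second claim, note that all experts receive the same increments. Therefore

$$z^i_b-z^i_a=z^*_b-z^*_a+\sum_{\tau\in I}(e^*_\tau-e^i_\tau).$$

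If $\theta_i\le\theta$, Lemma 1 bounds the norm of the right side by

$$\|z^*_a\|+\|z^*_b\|+2\theta|I|+q^*(I)+q^i(I)/r_i.$$

The norm is also at most $2r_i\le2$, so each of the last two terms can be capped at $2r_i$. Using $\min\{x,y\}\le\sqrt{xy}$, we obtain

$$\|z^i_b-z^i_a\|\le\|z^*_a\|+\|z^*_b\|+2\theta|I|+\sqrt{2q^*(I)}+\sqrt{2q^i(I)}\qquad\text{if }\theta_i\le\theta.\tag{12}$$

To account for the changing weights, let $\underline w^i=\min_{a\le\tau\le b}w^i_\tau$. By Lemma 3,

$$\sum_i(w^i_b-\underline w^i)=\sum_i(w^i_a-\underline w^i)\le\min\{1,\gamma(I)\}\le\sqrt{\gamma(I)}.$$

All experts stay in the unit ball, so (3) implies

$$\|p_b-p_a\|\le\|z^0_b-z^0_a\|+\sum_i\underline w^i\|z^i_b-z^i_a\|+2\sqrt{\gamma(I)}.$$

We apply (12) to expert $0$ and to all experts with $\theta_i\le\theta$. For the others, we use $\underline w^i\|z^i_b-z^i_a\|\le w^i_a\|z^i_a\|+w^i_b\|z^i_b\|$. By the Cauchy–Schwarz inequality,

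$$\sum_i\underline w^i\sqrt{q^i(I)}\le\Big(\sum_i\underline w^iq^i(I)\Big)^{1/2}\le\sqrt{\gamma(I)}.$$

Altogether,

$$\|p_b-p_a\|\le\beta_a+\beta_b+4\theta|I|+2\sqrt{2q^*(I)}+\sqrt{2q^0(I)}+(2+\sqrt2)\sqrt{\gamma(I)}.$$

The last three terms sum to at most $5\sqrt{\mu(I)}$, since $8+2+(2+\sqrt2)^2\le25$. The lemma follows because $\|y_b-y_a\|\le\min\{2,\|p_b-p_a\|\}$. $\blacksquare$

### 4.4 Proof of Lemma 4

We first verify the standard property of (4): for all $u\in\mathcal K$,

$$\langle v_\tau,y_\tau-u\rangle\le\langle\tilde v_\tau,p_\tau-u\rangle.\tag{13}$$

If $\langle v_\tau,\nu_\tau\rangle\ge0$, then $\tilde v_\tau=v_\tau$ and $\langle v_\tau,p_\tau-y_\tau\rangle\ge0$. Otherwise $\tilde v_\tau$ is orthogonal to $p_\tau-y_\tau$, and the right side of (13) equals

$$\langle v_\tau,y_\tau-u\rangle+|\langle v_\tau,\nu_\tau\rangle|\,\langle\nu_\tau,y_\tau-u\rangle.$$

The last inner product is nonnegative because $y_\tau$ is the projection of $p_\tau$. This proves (13).

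Let $W_\tau=\sum_iw^i_\tau\|z^i_\tau\|^2\in[0,1]$. Lemma 3 gives $\sum_iw^i_\tau\|z^i_{\tau+1}\|^2\ge W_{\tau+1}-\gamma_\tau$. Averaging the last inequality of Lemma 1 therefore yields

$$\Big\langle\tilde v_\tau,\sum_iw^i_\tau z^i_\tau\Big\rangle\le\frac{W_\tau-W_{\tau+1}-\gamma_\tau}{2\eta_j}+\frac{\eta_j}2.$$

We add the inequality of Lemma 1 for expert $0$ and sum over the epoch:

$$\sum_{\tau\in\mathcal E_j}\langle\tilde v_\tau,p_\tau\rangle\le\frac{1-q^0(\mathcal E_j)-\gamma(\mathcal E_j)/2}{\eta_j}+\eta_j|\mathcal E_j|.\tag{14}$$

For the radius expert $i$, we have $-\eta_j\tilde v_\tau=z^i_{\tau+1}-z^i_\tau+e^i_\tau$, with $\|z^i_\tau\|\le r_i$ and $\|e^i_\tau\|\le q^i_\tau/r_i$. Summation by parts gives

$$-\eta_j\sum_{\tau\in\mathcal E_j}\langle\tilde v_\tau,\tilde u_\tau\rangle\le r_i(2+P^{(j)})+\frac{q^i(\mathcal E_j)}{r_i}.\tag{15}$$

The lemma follows from (13), (14) and (15), because $(1+2r_i)/\eta_j\le3B_j$ and $\eta_j|\mathcal E_j|\le2\eta_jT\le2B_j$. $\blacksquare$

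### 4.5 Proof of Lemma 5

If $k\le k'$ and the two intervals intersect, then $k'\in I_k$. There are at most $\sum_{k\in\mathcal G}d_k\le D_\kappa$ such pairs, and the first claim follows by symmetry.

For the second claim, discard every $k$ with $c(I_k)=0$. Equip functions on $[T]$ with the semi-inner product $\langle\phi,\psi\rangle_c=\sum_tc_t\phi(t)\psi(t)$, and let $\phi_k=\mathbf 1_{I_k}/\sqrt{c(I_k)}$. These functions have unit norm, and they are orthogonal whenever their intervals are disjoint. Hence $\|\sum_k\phi_k\|_c^2\le2D_\kappa$, and

$$\sum_k\sqrt{c(I_k)}=\Big\langle\mathbf 1,\sum_k\phi_k\Big\rangle_c\le\sqrt{c([T])}\,\sqrt{2D_\kappa}.\qquad\blacksquare$$

### 4.6 Proof of Lemma 6

For $k\in\mathcal G$, let $\mathcal S_k=\bigcup_{t\in I_k}\mathcal T_t$, and define

$$\omega_k=\min\{2,4\theta|\mathcal S_k|\}+5\sqrt{\mu(\mathcal S_k)},\qquad\alpha_k=\beta_{\tau_k}+\omega_k.$$

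Fix a round $t$. For $k,k'\in\mathcal F_t\cap\mathcal G$, the intervals $I_k$ and $I_{k'}$ both end at $t$, so one contains the other. Hence, for all $\tau\in\mathcal T_t$, Lemma 2 gives

$$\|x_k-x_{k'}\|\le\alpha_k+\alpha_{k'},\qquad\|x_{k'}-y_\tau\|\le\min\{2,\alpha_{k'}\}+\beta_\tau.\tag{16}$$

Suppose $\mathcal F_t\cap\mathcal G\ne\emptyset$, and let $k'$ minimize $\alpha_k$ on this set. Since $\sum_{k\in\mathcal F_t}g_k=\sum_{\tau\in\mathcal T_t}v_\tau$, the arrivals of round $t$ contribute the following amount to $X_2$:

$$\sum_{k\in\mathcal F_t}\langle g_k,x_k-x_{k'}\rangle+\sum_{\tau\in\mathcal T_t}\langle v_\tau,x_{k'}-y_\tau\rangle.$$

By (16), the first sum is at most $2\alpha(\mathcal F_t\cap\mathcal G)+2|\mathcal F_t\cap\mathcal Q|$. For the second sum, we use $\|v_\tau\|\le1$ and $\sum_{\tau\in\mathcal T_t}\|v_\tau\|=\|h_t\|\le|\mathcal F_t|$. It is then at most

$$|\mathcal F_t|\min\{2,\alpha_{k'}\}+\beta(\mathcal T_t)\le\alpha(\mathcal F_t\cap\mathcal G)+2|\mathcal F_t\cap\mathcal Q|+\beta(\mathcal T_t).$$

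If $\mathcal F_t\cap\mathcal G=\emptyset$, the contribution of round $t$ is at most $2|\mathcal F_t\cap\mathcal Q|$. We sum over $t$. Since the steps $\tau_k$ are distinct, we get

$$X_2\le4\beta([M])+3\omega(\mathcal G)+4|\mathcal Q|.\tag{17}$$

It remains to bound $\omega(\mathcal G)$. Let $c_t=|\mathcal F_t\cap\mathcal Q|$, so that $|\mathcal T_t|\le1+|\mathcal F_t\cap\mathcal G|+c_t$. Then

$$\min\{2,4\theta|\mathcal S_k|\}\le4\theta\sum_{t\in I_k}\big(1+|\mathcal F_t\cap\mathcal G|\big)+\sqrt{8\theta\,c(I_k)}.$$

We sum over $k\in\mathcal G$ and use Lemma 5. By its first claim, the first terms total at most $12\theta D_\kappa$. By its second claim, the second terms total at most $4\sqrt{\theta D_\kappa|\mathcal Q|}\le2\theta D_\kappa+2|\mathcal Q|$. Applying the second claim to the sequence $\mu(\mathcal T_t)$ as well, we obtain

$$\omega(\mathcal G)\le14\theta D_\kappa+2|\mathcal Q|+5\sqrt{2\bar\mu D_\kappa}.$$

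Substituting this bound and $\beta([M])\le2\bar\mu/\theta$ into (17) completes the proof. $\blacksquare$

### 4.7 Proof of Theorem 2

In this proof and the next, the losses are linear and depend only on the first coordinate. We thus treat $g_t$ and $h_t$ as scalars. We write $x_t\in[-1,1]$ for the first coordinate of the decision, averaged over the randomness of the algorithm. It is a deterministic function of $h_1,\dots,h_{t-1}$. We also use the Khintchine inequality in the form $\mathbb E|\sigma_1+\dots+\sigma_U|\ge\sqrt{U/2}$, for independent uniform signs $\sigma_1,\dots,\sigma_U$.

We construct one random stream and interpret it in two ways. Without delay, it forces the player to move. With delay, this movement becomes a loss.

**The stream.** Let $m=\lfloor d/5\rfloor\ge d/10$ and $U=\lfloor T/(5mJZ)\rfloor\ge T/(10mJZ)$. The stream has $J$ phases, each phase has $Z$ segments, and each segment has $U$ periods. A period consists of five blocks of $m$ rounds. Let $a_j=2^{j-J}$. In a period of phase $j$:

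- $h_t=0$ in blocks 1 and 2;
- $h_t=a_j\sigma$ in block 3, where $\sigma$ is one uniform sign for the whole period;
- each $h_t$ in blocks 4 and 5 is a fresh uniform sign.

All signs are independent, and $h_t=0$ after the last phase. Define

$$V_j=\mathbb E\sum_t|x_{t+2m}-x_t|,$$

where $t$ ranges over block 1 of all periods of phase $j$.

**The stream without delay.** Fix $j$. Let $g_t=h_t$ until the end of phase $j$ and $g_t=0$ afterwards, with no delay. Blocks 4 and 5 have zero expected loss. For $t$ in block 1, the decision $x_t$ is independent of the sign $\sigma$ of its period. Hence

$$\mathbb E[\sigma x_{t+2m}]=\mathbb E[\sigma(x_{t+2m}-x_t)]\ge-\mathbb E|x_{t+2m}-x_t|.$$

The expected loss of the player is therefore at least $-\sum_{i\le j}a_iV_i$.

On each segment of phase $j$, let the comparator be a value in $\{\pm1\}$ opposite in sign to the sum of the $U$ signs $\sigma$ of that segment. Extend it as a constant before and after the phase. Its path-length is at most $2(Z-1)$. It is independent of all the other signs, so its expected loss is at most $-a_jmZ\sqrt{U/2}$.

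Let $B=2^{-J}\sqrt{dTZ}/30$. The hypothesis applies to each realization of this instance. Averaging gives

$$a_jmZ\sqrt{U/2}-\sum_{i\le j}a_iV_i\le B.$$

We divide by $a_j$ and sum over $j$. Since $\sum_j1/a_j\le2^J$ and $\sum_{j\ge i}a_i/a_j\le2$,

$$2\sum_{j=1}^JV_j\ge JmZ\sqrt{U/2}-2^JB\ge\sqrt{\frac{JdTZ}{200}}-\frac{\sqrt{dTZ}}{30}\ge\frac{\sqrt{JdTZ}}{30}.\tag{18}$$

**The stream with delay.** For each $t$ in block 1 of a period, we define three gradients.

- Round $t+m$ has gradient $h_{t+2m}$, which is delivered in round $t+2m$.
- Rounds $t$ and $t+2m$ have the gradients $\zeta=h_{t+3m}$ and $\zeta'=h_{t+4m}$, assigned in the order that maximizes $g_tx_t+g_{t+2m}x_{t+2m}$. The gradient $\zeta$ is delivered in round $t+3m$, and $\zeta'$ in round $t+4m$.

All other rounds have gradient zero and no delay. Every delay is at most $4m+1\le d$, and the player observes exactly the stream $h$. The instance is a function of $h$ alone, so it can be fixed before the game.

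Round $t+m$ has zero expected loss, because $x_{t+m}$ is independent of $h_{t+2m}$. The total loss of rounds $t$ and $t+2m$ is

$$\tfrac12(\zeta+\zeta')(x_t+x_{t+2m})+\tfrac12|\zeta-\zeta'|\,|x_{t+2m}-x_t|.$$

Both decisions are independent of $(\zeta,\zeta')$, and $\mathbb E|\zeta-\zeta'|=1$. The expected regret against the origin is thus $\frac12\sum_jV_j$. By (18), this is at least $\sqrt{JdTZ}/120$, and some realization of $h$ attains at least this value. $\blacksquare$

### 4.8 Proof of Theorem 3

Let $Z=\lfloor(S+1)/2\rfloor$. Then $Z\ge S/3$ and $S/2\le Z+1\le T$. Every comparator sequence with $Z$ constant pieces satisfies $1+P_T\le S$.

First suppose $D<2T$. Take $Z$ segments of length $\lfloor T/Z\rfloor$ with independent uniform signs as gradients, followed by zeros, and no delay. The player has zero expected loss. Choosing the best comparator on each segment, the Khintchine inequality gives

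$$\mathrm{Reg}(S,T)\ge Z\sqrt{\lfloor T/Z\rfloor/2}\ge\sqrt{ZT}/2\ge\sqrt{SD/24},$$

which is enough.

Now suppose $D\ge2T$, and let

$$m=\Big\lfloor\min\Big\{\frac T{Z+1},\ \sqrt{\frac D{2(Z+1)}}\Big\}\Big\rfloor\ge1.$$

Divide the first $(Z+1)m$ rounds into blocks $b=0,\dots,Z$ of length $m$. All later rounds have gradient zero and no delay. For a sign $\sigma$, consider two instances.

- In the first, there is no delay. The gradient is $0$ in block $0$ and $\sigma(-1)^b$ in each block $b\ge1$.
- In the second, the gradient is $\sigma(-1)^{b+1}$ in each block $b\ge0$, with $d_t=m+1$. The total delay is $T+(Z+1)m^2\le D$.

The two instances produce the same stream until the end of block $Z$, so the decisions in these blocks coincide. The decisions in block $0$ do not depend on $\sigma$. We choose $\sigma$ so that the loss of block $0$ in the second instance is nonnegative.

Let $X$ be the loss of the player in the first instance. A comparator with $Z$ pieces has loss $-Zm$ there, so $\mathrm{Reg}(S,T)\ge X+Zm$. On blocks $1,\dots,Z$, the gradients of the two instances are opposite. Comparing with the origin in the second instance thus gives $\mathrm{Reg}(1,D)\ge-X$. Adding the two bounds,

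$$\mathrm{Reg}(S,T)+\mathrm{Reg}(1,D)\ge Zm\ge\frac14\min\Big\{T,\sqrt{\frac{(Z+1)D}2}\Big\}\ge\frac18\min\{T,\sqrt{SD}\}.\qquad\blacksquare$$

### 4.9 Proof of Theorem 4

For the first statement, monotonicity gives $\Phi(S,D)+\Phi(S',D')\ge\mathrm{Reg}(S,T)+\mathrm{Reg}(1,D')$, and Theorem 3 applies.

For the second statement, let $b_j=2^{j-2}\sqrt T$. For each $j\ge1$ with $b_j<T/2$, let $\Lambda_j=\{(S,D)\in\Lambda\mid\Phi(S,D)\le b_j\}$. Let $\pi_j$ be the coordinatewise supremum of $\Lambda_j$, or $(1,T)$ if this set is empty.

For $(S,D),(S',D')\in\Lambda_j$, admissibility and $2b_j<T$ imply $SD'\le4b_j^2=4^{j-1}T$. Hence the product of the coordinates of $\pi_j$ is at most $4^{j-1}T$. Moreover, $\pi_j$ is coordinatewise nondecreasing in $j$.

Join $(1,T),\pi_1,\pi_2,\dots$ by line segments, and continue from the last point by increasing $D$ to infinity. This curve lies in $\mathcal P$, and the product of the coordinates increases continuously along it. Let $(S_j,D_j)$ be its point with product $4^{j-1}T$. These points form a schedule with $B_j=2b_j$, and $(S_j,D_j)$ dominates $\pi_j$ whenever $\pi_j$ is defined.

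Now fix $(S,D)\in\Lambda$ and write $\Phi=\Phi(S,D)$. If $\Phi\ge T/4$, the trivial bound $2T\le8\Phi$ suffices. Otherwise, let $\kappa$ be the smallest index with $b_\kappa\ge\Phi$. Admissibility for two equal budgets gives $\Phi\ge b_1$, so $b_\kappa\le2\Phi<T/2$. It follows that $(S,D)\in\Lambda_\kappa$ and $\kappa\le1+\frac12\log_2T\le\log_2T$. Theorem 1 with $\mathcal Q=\emptyset$ gives

$$\mathrm{Reg}(S,D)\le C\sqrt\kappa\,B_\kappa\le4C\sqrt{\log_2T}\,\Phi.\qquad\blacksquare$$

### 4.10 Proof of Corollaries 1, 2 and 3

For Corollary 1, apply Theorem 1 with the smallest $\kappa$ such that $D_\kappa\ge D_{\mathcal Q}$. Then $D_\kappa\le4D_{\mathcal Q}$ and $\kappa\le2+\log_4(D_{\mathcal Q}/D_1)$.

For Corollary 2, the upper bound is Corollary 1. For the lower bound, Theorem 3 with $D=T$ gives $2\,\mathrm{Reg}(S,T)\ge\sqrt{ST}/8$, so $\rho\ge1/16$. We may therefore assume that $d\ge2^{56}$ and $\rho\le d^{1/4}$. Set

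$$Z=\lfloor(S+1)/2\rfloor\in[S/3,S],\qquad J=\lfloor\tfrac14\log_2d\rfloor-6\ge\tfrac18\log_2d.$$

Then $JZd\le T$ and $\rho\sqrt{TS}\le2^{-J}\sqrt{dTZ}/30$. Theorem 2 gives $\rho\sqrt{dTS}\ge\sqrt{JdTZ}/120$, that is, $\rho=\Omega(\sqrt{\log d})$.

For Corollary 3, we treat the three statements in turn.

1. Comparable budgets satisfy $SD'\le\max\{SD,S'D'\}$. Hence $\Phi=\sqrt{SD}$ is admissible on $\Lambda$, and Theorem 4 applies.
2. Theorem 3 with $S=\sqrt T$ and $D=T^{3/2}$ gives $2\rho T^{3/4}\ge T/8$. Conversely, $\Phi=T^{1/4}\sqrt{SD}$ is admissible on $\mathcal P$. Indeed, $\Phi(S',D')\ge\sqrt{SD'}$ if $S\le\sqrt T$, and $\Phi(S,D)\ge T$ otherwise.
3. Theorem 3 with $S=T/(256c^2)$ and $D=256c^2T$ gives $T/16+\mathrm{Reg}(1,D)\ge T/8$. $\blacksquare$

## 5 Conclusion

We have studied what an OCO player loses when it cannot observe its delays. If the path-length is bounded in advance, the loss is a factor $\Theta(\sqrt{\log\bar d})$, and Blind-OGD attains it for every arrival order. If the path-length is also unknown, the loss is polynomial, and one pairwise inequality describes all achievable guarantees up to a factor $O(\sqrt{\log T})$. Our results concern gradient feedback in the Euclidean geometry, and our constants are large. Other geometries, smaller constants, and the exact logarithmic factor at each point of the frontier are left for future work.
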